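# MLR: a short proof of risk estimation with permuted labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Muddling labels for Regularization (MLR) loss compares the fit of a model on the true labels with its fit on randomly permuted labels. The main theorem of Lounici, Meziani & Riu (2022) asserts that, for Ridge regression at intermediate Signal-to-Noise Ratio (SNR), this loss is equivalent to the risk up to an additive constant. We give a short proof based on **one weighted average** and **three second moments**. The printed statement is false without conditions that its proof uses tacitly. We find the necessary and sufficient condition, so our theorem covers every case in which the printed conclusion is true. It also removes the lower bound on the Ridge parameter and provides a rate.

## 1. Introduction

A training error underestimates the error on new data, and refitting on permuted labels is one way to measure the gap. This idea underlies the covariance inflation criterion of Tibshirani & Knight (1999) and the permutation complexity of Magdon-Ismail (2010). Lounici et al. (2021) use it as a training objective, the **MLR loss**, which is one of the two components of AdaCap (Lounici et al., 2022). Theorem 2.1 of the latter paper, hereafter LMR, supports the method in a Ridge model. The follow-up of Belucci et al. (2025) is empirical, and we know of no other proof of this theorem.

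The argument of LMR diagonalizes the design, introduces a random surrogate of the risk, and expresses the loss through this surrogate at a randomly shifted parameter. It then removes the shift, compares the surrogate with the risk, and controls a remainder. Its probabilistic inputs are sub-Gaussian concentration and a near-orthogonality claim for permuted vectors, which is stated without proof. The shift is removed only for parameters much larger than the optimal one.

We need neither the surrogate nor the shift. Up to a deterministic factor close to 1, **the ratio of the recentered loss to the risk is a weighted average of two numbers that do not depend on the Ridge parameter**. It suffices to show that both numbers tend to 1, and second moments do this. Uniformity in the parameter is then automatic.

The closed forms of the loss and the risk, and the splitting of the permuted labels into signal and noise, come from LMR. The covariance of a permuted vector and the variance of a quadratic form are classical computations. We prove all that we use.

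## 2. The MLR loss

**Setting.** Let $Y=\mu+\xi\in\mathbb R^n$, where $\mu=x\beta^*$, the design $x\in\mathbb R^{n\times d}$ is deterministic, $\mathbb E\xi=0$ and $\mathrm{Cov}(\xi)=\sigma^2I_n$ with $\sigma>0$. As in LMR, $x^\top x/n$ is an orthogonal projection of rank $r\ge1$. We denote by $P$ the orthogonal projection of $\mathbb R^n$ onto the column space of $x$. For $\lambda>0$, the Ridge estimator and its risk are

$$
\beta_\lambda(y)=(x^\top x+\lambda I_d)^{-1}x^\top y,
\qquad
R(\lambda)=\mathbb E\|\mu-x\beta_\lambda(Y)\|^2 .
$$

All quantities may depend on $n$, and limits are taken as $n\to\infty$.

**Random permutations.** Let $Y_{\rm perm}=\Pi Y$, where $\Pi$ is a uniform permutation matrix independent of $\xi$. We use the loss as it is evaluated in Appendix A.2 of LMR, with residuals measured in the column space:

$$
\mathrm{MLR}(\lambda)=\|P(Y-x\beta_\lambda(Y))\|^2-\|P(Y_{\rm perm}-x\beta_\lambda(Y_{\rm perm}))\|^2 .
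$$

Using the full residuals changes only the additive constant (Section 3).

**Risk estimation with MLR.** Write $\mathbf 1$ for the all-ones vector and $\bar\mu$ for the average of the entries of $\mu$. Set

$$
S=\|\mu\|^2,\qquad N=r\sigma^2,\qquad
\epsilon_n=\sqrt{\frac NS}+\sqrt{\frac S{n\sigma^2}},\qquad
Z=\frac{\|P(\Pi\xi+\bar\mu\mathbf 1)\|^2}{N}.
$$

The intermediate SNR regime $r\sigma^2\ll S\ll n\sigma^2$ means that $\epsilon_n\to0$. In this regime, for sub-Gaussian noise, LMR assert that with high probability

$$
\mathrm{MLR}(\lambda)+\|PY_{\rm perm}\|^2=(1+o(1))\,R(\lambda) \tag{1}
$$

for all $\lambda>\epsilon_n$. We say that (1) *holds on* a set of values of $\lambda$ if the supremum of the relative error over that set tends to 0 in probability.

**Theorem 2.1.** *Assume $r\sigma^2\ll S\ll n\sigma^2$.*

*(i) Estimate (1) holds on $\lambda>\epsilon_n$ if and only if $Z\to1$ in probability. In that case it holds on all of $\lambda>0$.*

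*(ii) We have $Z\to1$ in probability under the following conditions:*

- *(H1) the signal is centered, $\bar\mu=0$;*
- *(H2) the $\xi_i$ are independent, with $\mathbb E\xi_i^4\le\kappa\sigma^4$ for a constant $\kappa$;*
- *(H3) $r\to\infty$.*

*Moreover, under these conditions,*

$$
\sup_{\lambda>0}\left|\frac{\mathrm{MLR}(\lambda)+\|PY_{\rm perm}\|^2}{R(\lambda)}-1\right|=O_{\mathbb P}\big(\epsilon_n+r^{-1/2}\big).
$$

Appendix A contains the complete proof. Part (i) adds no assumption to those of LMR. In part (ii), (H1) holds when the features are centered, and the moment bound in (H2) holds when the $\xi_i/\sigma$ are uniformly sub-Gaussian.

## 3. The scope of the theorem

**The tacit conditions.** The proof in LMR uses the estimates $\|P\Pi\mu\|^2\lesssim rS/n$ and $\|P\Pi\xi\|^2=(1+o(1))N$. The first is justified by (H1), and the second by (H2) and (H3). If any one of the three conditions is simply deleted, (1) can fail even for isotropic sub-Gaussian noise (Appendix B.1). The printed statement therefore needs a correction, and part (i) gives the smallest possible one.

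**Comments.**

- *Full residuals.* Let $L(\lambda)$ be defined like $\mathrm{MLR}(\lambda)$, with $P$ omitted. Fitted values lie in the range of $P$, and $\|Y_{\rm perm}\|=\|Y\|$. Pythagoras' theorem then gives
$$
L(\lambda)+\|PY\|^2=\mathrm{MLR}(\lambda)+\|PY_{\rm perm}\|^2 .
$$
So Theorem 2.1 also holds for $L$, with additive constant $\|PY\|^2$.

- *Range of $\lambda$.* By (6) below, the risk is minimized at $\lambda^*=nN/S$. The proof in LMR concludes under a condition equivalent to $\lambda\gg\lambda^*$, whereas Theorem 2.1 includes $\lambda^*$. One might also read the printed threshold as $\lambda/n>\epsilon_n$. Appendix B.2 gives the exact condition for every deterministic threshold.

- *Tuning.* Under (H1)–(H3), minimizing MLR over any finite grid gives a risk within a factor $1+o_{\mathbb P}(1)$ of the best on that grid. This does not mean that MLR locates $\lambda^*$. By (6) and Lemma A.2, the loss is increasing in $\lambda$ with probability tending to 1. The two facts are compatible because $R(0^+)/R(\lambda^*)=1+N/S\to1$.

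## 4. Conclusion

In this Ridge model, the guarantee for MLR reduces to two scalar limits: $\|PY\|^2$ estimates the signal energy $S$, and $\|PY_{\rm perm}\|^2$ estimates the noise energy $N$. A weighted average transfers these limits to all Ridge parameters at once, and shows exactly when the guarantee fails.

## A. The MLR loss

### A.1. Proof of Theorem 2.1

Put $A=\|PY\|^2$ and $B=\|PY_{\rm perm}\|^2$. The next two statements are proved in Sections A.2 and A.3.

**Fact A.1.** *For every $\lambda>0$,*

$$
\frac{\mathrm{MLR}(\lambda)+B}{R(\lambda)}=(1+\eta)\left[(1-\theta)\frac AS+\theta\,\frac BN\right], \tag{2}
$$

*where $0\le\eta=\eta(\lambda)\le\sqrt{N/S}$ and $\theta=\theta(\lambda)=\Big(1+\frac{\lambda^2}{n(n+2\lambda)}\frac SN\Big)^{-1}\in(0,1)$.*

**Lemma A.2.** *For $n\ge2$,*

$$
\mathbb E\big(\sqrt{A/S}-1\big)^2\le\frac NS, \tag{3}
$$

$$
\mathbb E\big(\sqrt{B/N}-\sqrt Z\big)^2\le\frac{S}{(n-1)\sigma^2}. \tag{4}
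$$

*Under (H1) and (H2),*

$$
\mathbb E(Z-1)^2\le\frac{2\kappa}{r}. \tag{5}
$$

By (3), (4) and Markov's inequality,

$$
A/S=1+O_{\mathbb P}(\epsilon_n),\qquad \sqrt{B/N}=\sqrt Z+O_{\mathbb P}(\epsilon_n).
$$

In particular, $B/N\to1$ in probability if and only if $Z\to1$ in probability.

(i) If $B/N\to1$, both numbers averaged in (2) tend to 1. Since $\eta\le\epsilon_n$, (1) holds on $\lambda>0$. Conversely, suppose that (1) holds on $\lambda>\epsilon_n$. This range eventually contains $\lambda=1$, and $\theta(1)\to1$ because $S/N=o(n)$. Hence (2) at $\lambda=1$ forces $B/N\to1$.

(ii) By (5), $Z=1+O_{\mathbb P}(r^{-1/2})$. Both numbers averaged in (2) are therefore $1+O_{\mathbb P}(\epsilon_n+r^{-1/2})$, which gives the rate. ∎

### A.2. Proof of Fact A.1

The projection $x^\top x/n$ has the same kernel as $x$, so $xx^\top x=nx$. It follows that $P=xx^\top/n$ and $x(x^\top x+\lambda I_d)^{-1}=x/(n+\lambda)$. With $u=\lambda/(n+\lambda)$, we get $x\beta_\lambda(y)=(1-u)Py$. In particular $\mu-x\beta_\lambda(Y)=u\mu-(1-u)P\xi$, and $\mathbb E\|P\xi\|^2=\sigma^2\operatorname{tr}P=N$. Thus

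$$
\mathrm{MLR}(\lambda)+B=u^2A+(1-u^2)B,\qquad R(\lambda)=u^2S+(1-u)^2N. \tag{6}
$$

Let $T=u^2S+(1-u^2)N$. Dividing the first identity by $T$ gives the bracket in (2), since $(1-u^2)N/T=\theta$. Finally, $2ab\le a^2+b^2$ yields

$$
0\le T-R(\lambda)=2u(1-u)N\le\sqrt{N/S}\;R(\lambda),
$$

so we may take $\eta=T/R(\lambda)-1$. ∎

### A.3. Proof of Lemma A.2

**Proof of (3).** Since $PY=\mu+P\xi$, the triangle inequality gives $|\sqrt A-\sqrt S|\le\|P\xi\|$. The right-hand side has second moment $N$.

**Proof of (4).** Let $v=\Pi(\mu-\bar\mu\mathbf 1)$. Then $Y_{\rm perm}=(\Pi\xi+\bar\mu\mathbf 1)+v$, so $|\sqrt B-\sqrt{NZ}|\le\|Pv\|$.

By symmetry, $C=\mathbb E\,vv^\top$ has equal diagonal entries and equal off-diagonal entries. Also $C\mathbf 1=0$, because $v\perp\mathbf 1$. Hence $C=c\,(I_n-\mathbf 1\mathbf 1^\top/n)$, and taking traces gives $c(n-1)=\|\mu-\bar\mu\mathbf 1\|^2\le S$. Therefore

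$$
\mathbb E\|Pv\|^2=\operatorname{tr}(PC)\le cr\le\frac{rS}{n-1}.
$$

Dividing by $N$ gives (4).

**Proof of (5).** Condition on $\Pi$. The matrix $Q=\Pi^\top P\Pi$ is an orthogonal projection of rank $r$, so $\sum_iQ_{ii}=\sum_{i,j}Q_{ij}^2=r$. By (H1),

$$
N(Z-1)=\sum_iQ_{ii}(\xi_i^2-\sigma^2)+2\sum_{i<j}Q_{ij}\xi_i\xi_j .
$$

By (H2), the summands are centered and pairwise uncorrelated. Since $\kappa\ge1$, the second moment of their sum is at most

$$
\kappa\sigma^4\sum_iQ_{ii}^2+2\sigma^4\sum_{i\ne j}Q_{ij}^2\le2\kappa r\sigma^4 .
$$

Dividing by $N^2$ gives (5). ∎

## B. Further discussion of the assumptions

Nothing in this appendix is needed for the proof of Theorem 2.1.

### B.1. Counterexamples

Take $\sigma=1$, $d=r=o(n)$ and $x=\sqrt n\,U$, where $U$ has orthonormal columns $U_1,\dots,U_r$. Choose $\beta^*$ so that $\mu=(nr)^{1/4}U_1$. Then $S=\sqrt{nr}$ and $\epsilon_n=2(r/n)^{1/4}\to0$. Let $g\sim\mathcal N(0,I_n)$.

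- *Without (H1).* Take $r=\lfloor\sqrt n\rfloor$, $U_1=\mathbf 1/\sqrt n$ and $\xi=g$. Then $\bar\mu\mathbf 1=\mu$, so $\sqrt Z\ge\sqrt{S/N}-O_{\mathbb P}(1)\to\infty$.

- *Without (H2).* Take $r=\lfloor\sqrt n\rfloor$, $U^\top\mathbf 1=0$ and the standard scale mixture $\xi=\sqrt2\,bg$, where $b$ is an independent Bernoulli$(1/2)$ variable. This vector is isotropic and sub-Gaussian, but $Z=0$ with probability $1/2$.

- *Without (H3).* Take $r=1$, $U_1\perp\mathbf 1$ and $\xi=g$. Then $Z\sim\chi^2_1$ for every $n$.

Each example satisfies the printed assumptions of LMR and the other two conditions. In each, (1) fails on $\lambda>\epsilon_n$ by Theorem 2.1(i).

### B.2. Other thresholds

**Fact B.1.** *Assume $\epsilon_n\to0$. Let $\lambda_n\ge0$ be deterministic and put $\theta_n=\theta(\lambda_n)$, with $\theta(0)=1$. Then (1) holds on $\lambda>\lambda_n$ if and only if $\theta_n(Z-1)\to0$ in probability.*

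**Proof.** The bracket in (2) equals $1+\theta(\lambda)(B/N-1)+o_{\mathbb P}(1)$ uniformly in $\lambda$, and $\theta$ is continuous and decreasing. Hence (1) holds on $\lambda>\lambda_n$ if and only if $\theta_n(B/N-1)\to0$ in probability.

For $z\ge0$ and $\delta=\sqrt{\theta_n}\,|\sqrt z-1|$, we have $\delta^2\le\theta_n|z-1|\le\delta^2+2\delta$. The condition is therefore equivalent to $\sqrt{\theta_n}\,(\sqrt{B/N}-1)\to0$. By (4) we may replace $B/N$ with $Z$ here, and the same inequalities with $z=Z$ finish the proof. ∎

In the examples of Section B.1, $\theta(n\epsilon_n)\to1/5$, so they remain counterexamples on $\lambda/n>\epsilon_n$. On the other hand, (H1) alone gives $\mathbb EZ=1$. For a centered signal, (1) thus holds on $\lambda>\lambda_n$ whenever $\lambda_n/n\gg\sqrt{N/S}$, since then $\theta_n\to0$. In that range neither (H2) nor (H3) is required.
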